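# A SHORT CONVERGENCE PROOF FOR AN INERTIAL SPLITTING METHOD OF THREE OPERATORS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Dong and Zhu proposed an inertial splitting method for finding a zero of the sum of two maximal monotone operators and a cocoercive operator in a real Hilbert space. We give a short proof of their convergence theorem. If a zero exists and their conditions on the preconditioners and parameters hold, then the iterates converge weakly to a zero. The convergence is strong if one of the two set-valued operators is uniformly monotone. The proof rests on one two-point inequality and one decreasing energy. It needs no product-space operator, no sum theorem, no closedness theorem for monotone graphs and no Alvarez–Attouch lemma. Maximality serves only to define the resolvents.

**Keywords:** Monotone inclusions · Splitting method · Inertial term · Shadow sequence · Weak convergence

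**Mathematics Subject Classification** 47H05 · 65K15

## 1 Introduction

Inertial versions of splitting methods have been studied intensively in recent years; see Dong and Zhu (2022), Maulén et al. (2022) and their references. Their analysis usually follows the pattern that Alvarez and Attouch (2001) set for the proximal point algorithm.

This article concerns the inclusion

$$0\in C(x)+A(x)+B(x) \tag{1}$$

in a real Hilbert space $\mathcal H$, where $A,B$ are maximal monotone and $C$ is $c$-cocoercive. For this problem, Dong and Zhu (2022) introduced the method iDR3:

$$\begin{aligned}
\hat z^k&=z^k+t_k(z^k-z^{k-1}),\\
(J+A)(x^k)&\ni J\hat z^k,\\
(J+B)(y^k)&\ni 2Jx^k-J\hat z^k-C(x^k),\\
z^{k+1}&=\hat z^k-\gamma_kM^{-1}J(x^k-y^k).
\end{aligned}$$

Here $J$ and $M$ are bounded, linear, self-adjoint and strongly monotone. The steplength $\gamma_k$ is computed from $x^k-y^k$ and a parameter $\theta_k$. The choice $J=M=\alpha^{-1}I$, $t_k\equiv0$ gives the relaxed method of Davis and Yin (2017). If also $C=0$, one obtains a relaxed form of the Douglas–Rachford method of Lions and Mercier (1979).

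The parameters are required to satisfy, for some $\varepsilon>0$ and all $k\ge0$,

$$\begin{gathered}
1<\theta_k\le2,\qquad 0\le t_k\le t_{k+1},\\
(2-\theta_{k+1})t_{k+1}^2+(\theta_k+\theta_{k+1}-1)t_{k+1}\le\theta_k-1-\varepsilon .
\end{gathered}\tag{2}$$

Suppose in addition that $J-\frac1{4c}I$ is strongly monotone and that (1) is solvable. Theorem 4.1 of Dong and Zhu (2022) states that $\{x^k\}$ then converges weakly to a solution, and strongly if $A$ or $B$ is uniformly monotone.

The delicate point is the passage from $\{z^k\}$ to its *shadow* $\{x^k\}$, since resolvents need not be weakly continuous. For the Douglas–Rachford method this was first achieved by Svaiter (2011). Simpler arguments were given by Bauschke (2011), Bauschke and Moursi (2017) and Svaiter (2018). They identify weak cluster points through maximal monotonicity or a demiclosedness principle for several operators.

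We reprove the full theorem with two simplifications. First, we apply the basic inequality of the method to *two iterates*, and not only to an iterate and a solution. This settles the shadow sequence in a few lines. Second, we subtract the energies centred at two cluster points of $\{z^k\}$. This shows that the two points coincide, with no need to prove that distances to solutions converge.

Sect. 2 fixes notation and Sect. 3 states the method. Sect. 4 contains the whole proof. Sect. 5 compares it with earlier proofs and records the origin of its ingredients, and Sect. 6 concludes.

## 2 Preliminary Results

We write $\rightharpoonup$ for weak convergence. A bounded sequence in $\mathcal H$ has a weakly convergent subsequence, and it converges weakly if all such subsequences have the same limit. If $S$ is bounded, linear, self-adjoint and strongly monotone, then $\|u\|_S:=\sqrt{\langle u,Su\rangle}$ is an equivalent norm. Expanding both sides shows that, for $u,v\in\mathcal H$ and $\sigma,\tau\in\mathbb R$,

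$$\|\sigma u+\tau v\|_S^2=(\sigma+\tau)\big(\sigma\|u\|_S^2+\tau\|v\|_S^2\big)-\sigma\tau\|u-v\|_S^2. \tag{3}$$

**Definition 1** An operator $T:\mathcal H\rightrightarrows\mathcal H$ is *monotone* if $\langle x-x',w-w'\rangle\ge0$ whenever $w\in T(x)$ and $w'\in T(x')$. It is *maximal monotone* if, moreover, it has no proper monotone extension. It is *uniformly monotone* if the lower bound $0$ can be replaced by $\phi_T(\|x-x'\|)$, where $\phi_T:[0,\infty)\to[0,\infty)$ is nondecreasing and vanishes only at $0$.

**Definition 2** An operator $C:\mathcal H\to\mathcal H$ is *$c$-cocoercive*, or $c$-inverse strongly monotone, if $c>0$ and $\langle x-x',C(x)-C(x')\rangle\ge c\|C(x)-C(x')\|^2$ for all $x,x'$.

We quote one result on monotone operators, and use it only to know that the two resolvent steps can be carried out.

**Lemma 2.1** (Minty, 1962) *Let $T$ be maximal monotone and let $S$ be as above. For each $w\in\mathcal H$ there is exactly one $x$ with $w\in(S+T)(x)$.*

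This is Minty's theorem for $S^{-1}T$, which is maximal monotone for the inner product $\langle\cdot,S\,\cdot\rangle$.

## 3 Method

Put $D_0:=J-\frac1{4c}I$. The method of Dong and Zhu reads as follows.

**Algorithm 3.1**

**Step 0.** Take $z^{-1},z^0\in\mathcal H$ and parameters satisfying (2). Set $k:=0$.

**Step 1.** Put $\hat z^k=z^k+t_k(z^k-z^{k-1})$ and solve

$$(J+A)(x^k)\ni J\hat z^k,\qquad (J+B)(y^k)\ni 2Jx^k-J\hat z^k-C(x^k). \tag{4}$$

**Step 2.** With $r^k:=x^k-y^k$, put

$$\gamma_k=\frac{2\,\|r^k\|_{D_0}^2}{\theta_k\|Jr^k\|_{M^{-1}}^2},\qquad z^{k+1}=\hat z^k-\gamma_kM^{-1}Jr^k. \tag{5}$$

Increase $k$ by one and return to Step 1.

If $r^k=0$, then $x^k$ solves (1), as shown below, and one may stop. To have an infinite sequence in every case, we then set $\gamma_k:=1$ and continue.

Dong and Zhu state the last condition of (2) after solving it for $t_{k+1}$. For $\theta_{k+1}<2$ it is their bound

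$$t_{k+1}\le\sqrt{p_k^2+q_k}-p_k,\qquad p_k:=\frac{\theta_k+\theta_{k+1}-1}{2(2-\theta_{k+1})},\quad q_k:=\frac{\theta_k-1-\varepsilon}{2-\theta_{k+1}},$$

and for $\theta_k\equiv2$ it is their bound $t_{k+1}\le(1-\varepsilon)/3$. Thus (2) covers both of their cases. Their particular values of $t_0$ and $\theta_0$ will not be needed.

We use (2) in the rearranged form

$$\lambda_{k+1}+\varepsilon\le(\theta_k-1)(1-t_{k+1}),\qquad \lambda_k:=t_k(1+t_k)+(\theta_k-1)t_k(1-t_k). \tag{6}$$

Since $\theta_k-1\le1<\theta_{k+1}$, condition (2) also gives $t_{k+1}\le(\theta_k-1)/(\theta_k-1+\theta_{k+1})<1/2$. Hence $t_k\uparrow t$ for some $t\le1/2$, and $\lambda_k\ge0$.

## 4 Convergence properties

Throughout this section we work under the following hypotheses.

**Assumption 4.1**

(i) $A$ and $B$ are maximal monotone, and $C$ is $c$-cocoercive.

(ii) $J$ and $M$ are bounded, linear, self-adjoint and strongly monotone.

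(iii) There is $\rho>0$ with $\langle u,D_0u\rangle\ge\rho\|u\|^2$ for all $u$.

(iv) The inclusion (1) has a solution.

Dong and Zhu also list uniform monotonicity among their standing assumptions. We require it only for strong convergence.

For any $z\in\mathcal H$, let $x=x(z)$ and $y=y(z)$ solve (4) with $z$ in place of $\hat z^k$, and put $r=r(z):=x-y$. Then (4) says that there are $a=a(z)\in A(x)$ and $b=b(z)\in B(y)$ with

$$Jz=Jx+a,\qquad Jr=a+b+C(x). \tag{7}$$

We write $a^k:=a(\hat z^k)$ and $b^k:=b(\hat z^k)$.

Let $Z:=\{z: r(z)=0\}$. By (7), $x(z)$ solves (1) for every $z\in Z$. Conversely, let $a+b+C(x)=0$ with $a\in A(x)$ and $b\in B(x)$. Then $z:=x+J^{-1}a$ satisfies $x(z)=y(z)=x$. So $Z$ is nonempty.

**Lemma 4.1** *Let $z,z'\in\mathcal H$ be arbitrary, and let $\Delta$ denote the value at $z$ minus the value at $z'$. Then*

$$\langle\Delta z,J\Delta r\rangle\ \ge\ \|\Delta r\|_{D_0}^2+\langle\Delta x,\Delta a\rangle+\langle\Delta y,\Delta b\rangle, \tag{8}$$

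*and all three terms on the right are nonnegative.*

*Proof* Write $\Delta C:=C(x(z))-C(x(z'))$. By (7) and $\Delta x=\Delta r+\Delta y$,

$$\begin{aligned}
\langle\Delta z,J\Delta r\rangle&=\langle\Delta r+\Delta y,J\Delta r\rangle+\langle\Delta r,\Delta a\rangle\\
&=\|\Delta r\|_J^2+\langle\Delta x,\Delta a\rangle+\langle\Delta y,\Delta b\rangle+\langle\Delta y,\Delta C\rangle .
\end{aligned}$$

Cocoercivity gives $\langle\Delta y,\Delta C\rangle\ge c\|\Delta C\|^2-\langle\Delta r,\Delta C\rangle\ge-\frac1{4c}\|\Delta r\|^2$, which proves (8). Nonnegativity follows from (iii) and the monotonicity of $A$ and $B$. ∎

**Theorem 4.1** *Let Assumption 4.1 hold, and let $\{x^k\}$ be generated by Algorithm 3.1 with parameters satisfying (2). Then*

*(i) $\{x^k\}$ converges weakly to a solution of (1);*

*(ii) the convergence is strong if $A$ or $B$ is uniformly monotone.*

*Proof* (i) We proceed in three stages.

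*The energy.* Put $d^k:=z^k-z^{k-1}$ and $s^k:=z^{k+1}-\hat z^k=d^{k+1}-t_kd^k$. For $p\in Z$ define

$$\varphi_k:=\|z^k-p\|_M^2,\qquad E_k(p):=\varphi_k-t_k\varphi_{k-1}+\lambda_k\|d^k\|_M^2 .$$

By (5) we have $Ms^k=-\gamma_kJr^k$ and $2\gamma_k\|r^k\|_{D_0}^2=\theta_k\|s^k\|_M^2$. Hence (8), for the pair $\hat z^k,p$, gives

$$\|\hat z^k-p\|_M^2-\varphi_{k+1}=2\gamma_k\langle\hat z^k-p,Jr^k\rangle-\|s^k\|_M^2\ \ge\ (\theta_k-1)\|s^k\|_M^2 .$$

Into this we substitute two consequences of (3):

$$\begin{aligned}
\|\hat z^k-p\|_M^2&=(1+t_k)\varphi_k-t_k\varphi_{k-1}+t_k(1+t_k)\|d^k\|_M^2,\\
\|s^k\|_M^2&\ge(1-t_k)\big(\|d^{k+1}\|_M^2-t_k\|d^k\|_M^2\big).
\end{aligned}$$

Using then $t_k\le t_{k+1}$ and (6), we obtain

$$E_k(p)\ \ge\ \varphi_{k+1}-t_k\varphi_k+(\theta_k-1)(1-t_k)\|d^{k+1}\|_M^2\ \ge\ E_{k+1}(p)+\varepsilon\|d^{k+1}\|_M^2. \tag{9}$$

In particular $\varphi_k\le E_0(p)+\frac12\varphi_{k-1}$, so $\varphi_k\le\max\{\varphi_{-1},2E_0(p)\}$ by induction. Thus $\{z^k\}$ is bounded, and the nonincreasing sequence $\{E_k(p)\}$ is bounded below and converges. By (9), $d^k\to0$, whence $\hat z^k-z^k\to0$ and $s^k\to0$. Since $\gamma_k\ge\min\{1,\rho/(\|J\|^2\|M^{-1}\|)\}$, also $r^k=-\gamma_k^{-1}J^{-1}Ms^k\to0$.

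*The limit of $\{z^k\}$.* Suppose that $z^k\rightharpoonup p$ along a subsequence. Along it, $z^{k-1}\rightharpoonup p$ and $\hat z^k\rightharpoonup p$ as well, and (8) gives

$$\rho\|r^k-r(p)\|^2\le\langle\hat z^k-p,\,J(r^k-r(p))\rangle\to0, \tag{10}$$

because the first factor tends weakly to $0$ and the second converges in norm. So $r(p)=0$, that is, $p\in Z$.

Let $p$ and $q$ be two such cluster points. The function $\ell(z):=\|z-p\|_M^2-\|z-q\|_M^2$ is continuous and affine, and the sequence

$$E_k(p)-E_k(q)=\ell(z^k)-t_k\,\ell(z^{k-1})$$

converges. Computing its limit along the two subsequences gives $(1-t)\ell(p)=(1-t)\ell(q)$. This says $-\|p-q\|_M^2=\|p-q\|_M^2$, so $p=q$. Therefore $\{z^k\}$ and $\{\hat z^k\}$ converge weakly to some $z^*\in Z$, and $x^*:=x(z^*)$ solves (1).

*The limit of $\{x^k\}$.* Put $u^k:=x^k-x^*$ and $v^k:=a^k-a(z^*)$. By the monotonicity of $A$ and (7),

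$$\langle u^k,v^k\rangle\ge0,\qquad Ju^k+v^k=J(\hat z^k-z^*)\rightharpoonup0. \tag{11}$$

Hence $\|u^k\|_J^2\le\langle u^k,J(\hat z^k-z^*)\rangle$, and $\{u^k\}$ is bounded. Now use the inequality in (11), and then (8) for the *two iterates* $\hat z^k,\hat z^j$. As $\{\hat z^k\}$ is bounded, there is a constant $K$ such that, for all $j$ and $k$,

$$\begin{aligned}
-\langle u^k,v^j\rangle-\langle u^j,v^k\rangle&\le\langle u^k-u^j,v^k-v^j\rangle\\
&\le\langle\hat z^k-\hat z^j,J(r^k-r^j)\rangle\le K\big(\|r^k\|+\|r^j\|\big).
\end{aligned}\tag{12}$$

Suppose that $u^k\rightharpoonup u$ along a subsequence. By (11), $v^k\rightharpoonup-Ju$ along it. In (12), let first $k\to\infty$ and then $j\to\infty$ along this subsequence. The result is $2\|u\|_J^2\le0$. So $0$ is the only weak cluster point of $\{u^k\}$, and $x^k\rightharpoonup x^*$.

(ii) Since $y(z^*)=x^*$, inequality (8) for the pair $\hat z^k,z^*$ gives

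$$\langle x^k-x^*,a^k-a(z^*)\rangle+\langle y^k-x^*,b^k-b(z^*)\rangle\le\langle\hat z^k-z^*,Jr^k\rangle\to0,$$

and both terms on the left are nonnegative. If $A$ is uniformly monotone, then $\phi_A(\|x^k-x^*\|)\to0$, so $x^k\to x^*$. If $B$ is uniformly monotone, then likewise $y^k\to x^*$, and $x^k=y^k+r^k\to x^*$. ∎

## 5 Comparisons with existing results

Theorem 4.1 is due to Dong and Zhu (2022), and only the proof is at issue here. The table shows where the two proofs differ.

| Task | Dong and Zhu (2022) | Sect. 4 |
|---|---|---|
| Convergence of $\Vert z^k-p\Vert_M$ | Summability of $\Vert d^k\Vert^2$ and the lemma of Alvarez and Attouch (2001) | Not needed |
| Cluster points give solutions | An operator on $\mathcal H^3$, the sum theorem of Rockafellar (1970), and weak–strong closedness of its graph | The line (10) |
| Uniqueness of the cluster point of $\{x^k\}$ | Omitted, with a reference to Dong and Fischer (2010) | The difference $E_k(p)-E_k(q)$, and (12) |

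The shortest alternative we know combines two later or more general results.

- Theorems 4 and 6 of Maulén et al. (2022) treat inertial iterations of quasi-nonexpansive operators. They give the weak convergence of $\{z^k\}$ once quasi-nonexpansiveness and demiclosedness have been verified. Their proof contains an energy estimate like (9), then the Alvarez–Attouch summation of positive parts, and then Opial's lemma.
- A shadow theorem must then be adapted to three operators. Svaiter (2018) quotes a closedness theorem for pairs of maximal monotone operators. Bauschke (2011) uses a demiclosedness principle for several operators, and Bauschke and Moursi (2017) test against the graph of $A\times B$. The recent analysis of Alcantara et al. (2026, Sect. 5.3) also passes through an auxiliary maximal monotone operator.

Our proof removes the summation of positive parts from the first half of this route. It replaces the second half by (11)–(12), which reuse an inequality already needed for the energy estimate.

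The individual ingredients have the following antecedents.

- When one point lies in $Z$, inequality (8) is essentially Lemma 4.3 of Dong and Zhu (2022). For $C=0$ and $J=I$, the identity behind it is Theorem 2.7(ii) of Bauschke and Moursi (2017). Related two-point estimates underlie Davis and Yin (2017) and Aragón-Artacho and Torregrosa-Belén (2022).
- The computation leading to (9) and the argument for part (ii) are those of Dong and Zhu. The former goes back to Alvarez and Attouch (2001).
- Line (10) is the usual one-line proof of the demiclosedness principle of Browder (1968), written for the residual $r$.
- Comparing two cluster points is the idea of Opial (1967). Malitsky and Tam (2020) also deduce uniqueness from a convergent energy, after identifying its limit with that of a squared distance.
- The iterated limit in (12) is the device of a lemma of Brezis, Crandall and Pazy (1970) on weak limits in monotone graphs. We have not seen it applied to shadow sequences. The observation that (8) supplies the two-index bound it needs is the main point of this article.

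## 6 Conclusions

Under Assumption 4.1 and condition (2), the convergence theorem for iDR3 follows from the energy estimate (9) and the single inequality (8). Applied to an iterate and a point of $Z$, this inequality gives descent and, under uniform monotonicity, strong convergence. Applied to an iterate and a cluster point, it shows that the cluster point lies in $Z$. Applied to two iterates, it gives the weak convergence of the shadow sequence.

## References

1. Alcantara, J.H., Dao, M.N. and Takeda, A. (2026), "A splitting framework for composite semimonotone inclusions", arXiv:2608.16609.
2. Alvarez, F. and Attouch, H. (2001), "An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping", *Set-Valued Analysis* **9**, 3–11.
3. Aragón-Artacho, F.J. and Torregrosa-Belén, D. (2022), "A direct proof of convergence of Davis–Yin splitting algorithm allowing larger stepsizes", *Set-Valued and Variational Analysis* **30**; arXiv:2108.01318.
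4. Bauschke, H.H. (2011), "New demiclosedness principles for (firmly) nonexpansive operators", arXiv:1103.0991.
5. Bauschke, H.H. and Moursi, W.M. (2017), "On the Douglas–Rachford algorithm", *Mathematical Programming* **164**, 263–284. Numbering as in arXiv:1604.04603.
6. Brezis, H., Crandall, M.G. and Pazy, A. (1970), "Perturbations of nonlinear maximal monotone sets in Banach space", *Communications on Pure and Applied Mathematics* **23**, 123–144.
7. Browder, F.E. (1968), "Semicontractive and semiaccretive nonlinear mappings in Banach spaces", *Bulletin of the American Mathematical Society* **74**, 660–665.
8. Davis, D. and Yin, W. (2017), "A three-operator splitting scheme and its optimization applications", *Set-Valued and Variational Analysis* **25**, 829–858.
9. Dong, Y.D. and Fischer, A. (2010), "A family of operator splitting methods revisited", *Nonlinear Analysis* **72**, 4307–4315.
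10. Dong, Y.D. and Zhu, X. (2022), "An inertial splitting method for monotone inclusions of three operators", *International Journal of Mathematics, Statistics and Operations Research* **2**(1), 43–60.
11. Lions, P.L. and Mercier, B. (1979), "Splitting algorithms for the sum of two nonlinear operators", *SIAM Journal on Numerical Analysis* **16**, 964–979.
12. Malitsky, Y. and Tam, M.K. (2020), "A forward-backward splitting method for monotone inclusions without cocoercivity", *SIAM Journal on Optimization* **30**, 1451–1472.
13. Maulén, J.J., Fierro, I. and Peypouquet, J. (2022), "Inertial Krasnoselskii–Mann iterations", arXiv:2210.03791, version of August 2023.
14. Minty, G.J. (1962), "Monotone (nonlinear) operators in Hilbert space", *Duke Mathematical Journal* **29**, 341–346.
15. Opial, Z. (1967), "Weak convergence of the sequence of successive approximations for nonexpansive mappings", *Bulletin of the American Mathematical Society* **73**, 591–597.
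16. Rockafellar, R.T. (1970), "On the maximality of sums of nonlinear monotone operators", *Transactions of the American Mathematical Society* **149**, 75–88.
17. Svaiter, B.F. (2011), "On weak convergence of the Douglas–Rachford method", *SIAM Journal on Control and Optimization* **49**, 280–287.
18. Svaiter, B.F. (2018), "A simplified proof of weak convergence in Douglas–Rachford method to a solution of the underlying inclusion problem", arXiv:1809.00967.
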